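\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\gf}{\gamma_{\mathrm{flat}}}
\newcommand{\gd}{\gamma_{\mathrm{ridge}}}
\newcommand{\gr}{\gamma_{\mathrm{rough}}}

\begin{document}

\title[Optimal Estimation of PEACE]{Optimal Estimation of the Probabilistic Easy Variational Causal Effect}
\author{Claude}
\date{Autonomous unpublished manuscript}

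\begin{abstract}
Let $X$ be a vector of $n$ continuous treatments, $Z$ a vector of covariates and $Y$ an outcome. The Probabilistic Easy Variational Causal Effect (PEACE) of degree $d$, introduced by Faghihi and Saki, is a density-weighted total variation of the response surface. We determine how accurately it can be estimated from $N$ observations when the surface and the smooth, Gaussian-tailed density of $(X,Z)$ are both unknown. Suppose that the surface has smoothness $s\ge2$ in $D$ variables and that its gradient satisfies a margin condition. The minimax error is then $N^{-\gamma+o(1)}$, where $\gamma$ is the smallest of five explicit exponents. In one range of margin exponents, which is empty when $s\le D$, we prove only the upper bound. For $d>1/4$ and $s>2+D/4$, adding treatments improves the rate at a generic surface with critical points. The error is at least of order $N^{-s/(2s+1)}$ for one treatment, is of order $\sqrt{\log N/N}$ for two, and is of order $N^{-1/2}$ for three or more. In the last two cases we find the sharp constants, which come from the mean curvature of the level sets, and we construct confidence intervals. The thresholds on $d$ and $s$ cannot be lowered.
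\end{abstract}

\maketitle

\section{Introduction}

Much of empirical science asks how strongly one quantity drives another. The frameworks of Neyman--Rubin and Pearl \cite{Rubin,Pearl} answer with contrasts between interventions, and Janzing et al.\ \cite{Janzing} answer with an information-theoretic measure. For a continuous treatment, a common summary is an average derivative. However, a dose that helps at low levels and harms at high levels can have average derivative zero.

Faghihi and Saki \cite{FS} avoid this cancellation by using total variation. Let $g$ be the response surface of $Y$ as a function of treatments $X$ and covariates $Z$. For smooth $g$, their Probabilistic Easy Variational Causal Effect (PEACE) of degree $d$ is
\begin{equation}\label{peace}
\theta=4^d\,\E_Z\int|\nabla_xg(x,Z)|\,p(x|Z)^{2d}\,dx .
\end{equation}
A small degree gives weight to rare treatment values, and a large degree gives weight to common ones. They study the structure and the identifiability of this quantity. They do not study how well a sample determines it, or how to attach an error bar to an estimate. These are the questions of the present paper.

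Several neighbouring problems are well understood. Weighted average derivatives are linear in $g$ and have a classical efficiency theory \cite{NS}; see \cite{ZCG,Yu} for recent causal work on derivative effects. Integrals that depend smoothly on a function and its derivatives are treated by higher-order expansions \cite{BR,BM,KP,RLTV}. The $L_1$ norm of a function can be estimated only logarithmically faster than the function itself \cite{LNS,CL,HJM}. Margin conditions improve the rates in related nonsmooth problems \cite{AT,LvdL}. Thin tails \cite{KT} and integration over submanifolds \cite{CG} are known obstacles to the parametric rate. Finally, total variations on random graphs, computed from noiseless values, converge to weighted total variations \cite{GS,HGT}. We know of no minimax or efficiency theory for the total variation of a regression function. The new difficulty lies at the critical points of $g$, where the integrand is not differentiable and the first variation is unbounded.

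We contribute in three ways.
\begin{enumerate}
\item We find the minimax exponent of PEACE (Theorem \ref{main}). It is the smallest of five numbers, each of which has its own source.
\item We show that the parametric rate requires $d\ge1/4$, smoothness $s\ge2+D/4$, and a margin exponent greater than $2$. The strict inequalities suffice (Corollary \ref{rootN}).
\item At a generic surface with critical points, the margin exponent is the number $n$ of treatments. For $d>1/4$ and $s>2+D/4$, the best error is then
\[
\text{at least }N^{-\frac{s}{2s+1}}\ \ (n=1),\qquad \sqrt{\log N/N}\ \ (n=2),\qquad N^{-1/2}\ \ (n\ge3).
\]
For $n\ge2$ we give normal limits, sharp constants and confidence intervals (Theorems \ref{clt} and \ref{local}).
\end{enumerate}
The lower bounds use the moment matching of \cite{LNS} and the random signs of \cite{BR}. The estimator uses higher-order corrections as in \cite{KP,RLTV}, computed from independent subsamples as in \cite{NR}. Its main new feature is that the bandwidths depend on the size of the estimated gradient.

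The paper is arranged as follows. Section \ref{prelim} describes the model. Section \ref{curv} relates PEACE to the curvature of level sets. Section \ref{rate} gives the minimax exponent, and Section \ref{eff} gives the efficiency theory. Section \ref{examples} contains examples, and Section \ref{concl} concludes. Three lemmas on small gradients are in Appendix \ref{appA}, and the proofs of the results are in Appendices \ref{appB} and \ref{appC}.

\section{Preliminaries}\label{prelim}

This section fixes the notation and the model, and recalls the lower bound tools that we use.

\subsection*{Some Notations}
We write $U=(X,Z)\in\R^D$ and $u=(x,z)$, where $x\in\R^n$. The operators $\nabla$ and $\dv$ act on $x$ only. The densities of $U$ and $Z$ are $p$ and $p_Z$, with $p_Z=1$ if there are no covariates. The $C^s$ norm controls all derivatives of order at most $k=\lceil s\rceil-1$, together with the H\"older seminorms of exponent $s-k$ of those of order $k$. The norm $\|\cdot\|_r$ refers to Lebesgue measure, and $\|\cdot\|_P$ is the norm of $L^2(P)$. Constants $c,C>0$ do not depend on $N$ and may change from line to line.

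We fix a smooth even function $\varphi$ that equals $1$ on $[0,1]$, is nonincreasing on $[1,2]$, and vanishes on $[2,\infty)$. For a kernel $K$ we put $K_b=b^{-D}K(\cdot/b)$, and convolution with $K_0$ means the identity.

\subsection*{The Target}
We observe $N$ independent copies of $(U,Y)$ with law $P$. Fix $d>0$ and put
\[
g(u)=\E(Y|U=u),\qquad G=\nabla g,\qquad w=4^dp^{2d}p_Z^{1-2d},\qquad \theta(P)=\int w|G| .
\]
Suppose that $Y=g^{(1)}(X,Z)+g^{(2)}(Z,\varepsilon_Y)$, which is the separable model of \cite[Section 7]{FS}, and that the unobserved $\varepsilon_Y$ is independent of $X$ given $Z$. Then $g-g^{(1)}$ depends only on $z$. Hence $\theta(P)$ is the causal quantity \eqref{peace}.

\subsection*{The Model}
Let $s\ge2$, $\alpha\ge0$ and $L\ge1$, and put $\sigma=s-1$. Let $\mu$ be the finite measure $(1+|u|)^{-D-1}du$, and fix an integer $\beta\ge(2s+D+2)^2$. The class $\cP=\cP(s,\alpha,L)$ consists of the laws with the following properties.
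\begin{enumerate}
\item[(A1)] The $C^s$ norm of $g$ on the unit ball centred at $u$ is at most $L(1+|u|)^L$.
\item[(A2)] $\mu\{|G|\le t\}\le Lt^\alpha$ for all $t>0$.
\item[(A3)] $\E\bigl(e^{(Y-g(U))^2/L}\,\big|\,U\bigr)\le2$.
\item[(A4)] $0<p(u)\le Le^{-|u|^2/L}$ and $p(x|z)\le L$. The first derivatives of $\log p$ and $\log p_Z$ are bounded by $L(1+|u|)$, and those of orders $2,\dots,\beta$ by $L(1+|u|)^L$.
\end{enumerate}
We call (A2) the \emph{margin condition}. For $\alpha=0$ and large $L$ it imposes nothing. Condition (A4) holds for finite mixtures of nondegenerate Gaussian laws when $L$ is large. It implies
\begin{equation}\label{wp}
w\le Cp^{d_*},\qquad d_*=\min\{2d,1\}.
\end{equation}
The minimax risk is
\[
\cR_N=\inf_{\hat\theta}\sup_{P\in\cP}\bigl(\E_P(\hat\theta-\theta(P))^2\bigr)^{1/2}.
\]

\subsection*{Three Lower Bound Tools}
The first two tools are standard reductions to testing \cite[Chapter 2]{Tsy}. The third is the van Trees inequality \cite{GL} with a squared cosine prior.
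\begin{enumerate}
\item[(T1)] If the Kullback--Leibler divergence satisfies $\mathrm{KL}(Q,P)\le C/N$, then the minimax risk over $\{P,Q\}$ is at least $c|\theta(Q)-\theta(P)|$.
\item[(T2)] Suppose that two priors give laws of the sample at total variation distance at most $0.1$. Suppose that the first gives mass at least $0.9$ to $\cP\cap\{\theta\le\theta_0\}$, and the second gives mass at least $1/2$ to $\cP\cap\{\theta\ge\theta_0+\Delta\}$. Then $\cR_N\ge c\Delta$.
\item[(T3)] Let $(Q_t)_{|t|\le t_0}$ be a smooth family with Fisher information at most $I$ and with $\frac{d}{dt}\theta(Q_t)\ge\dot\theta>0$. Then the squared minimax risk over this family is at least $\dot\theta^2/(NI+\pi^2/t_0^2)$.
\end{enumerate}

\section{Relationship Between PEACE and the Curvature of Level Sets}\label{curv}

In this section, we introduce the influence function of PEACE and explain why the number of treatments matters. On $\{G\ne0\}$ put
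\[
\nu=\frac{G}{|G|},\qquad \omega=-\frac{\dv(w\nu)}{p}.
\]
If $\zeta$ is smooth and compactly supported in $\{G\neq0\}$, then integration by parts gives
\begin{equation}\label{firstvar}
\frac{d}{dt}\Big|_{t=0}\int w|G+t\nabla\zeta|=\E\bigl(\omega(U)\zeta(U)\bigr).
\end{equation}
The singular part of $\omega$ is $-w\dv\nu/p$. If $H$ is the Hessian of $g$ in $x$, then
\begin{equation}\label{meancurv}
\dv\nu=\frac{\tr H-\nu^TH\nu}{|G|},
\end{equation}
which is the mean curvature of the level sets of $g(\cdot,z)$.

Here is the intuition. At distance $r$ from a nondegenerate critical point, the curvature has order $1/r$. It is square integrable for $n\ge3$, and its square integral diverges logarithmically for $n=2$. For $n=1$ the field $\nu$ is a sign, and its derivative is a point mass. Thus, PEACE then depends on the values of $g$ at its turning points.

The margin exponent extends this count of dimensions to arbitrary surfaces. The next proposition shows that $\alpha=n$ is the generic case.

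\begin{Proposition}\label{generic}
Let $g\in C^1(\R^D)$. For almost every $v\in\R^n$, the function $g+v\cdot x$ satisfies \textup{(A2)} with $\alpha=n$ and some finite $L$.
\end{Proposition}
\begin{proof}
See Appendix \ref{appC}.
\end{proof}

The unknown density also contributes to the influence function. Put $W=(w|G|/p)(U)$. For $t\ge0$ define
\begin{equation}\label{psi}
\psi_t=\mathbf 1_{\{|G(U)|>t\}}\,\omega(U)\bigl(Y-g(U)\bigr)+2d\,W+(1-2d)\,\E(W|Z),
\end{equation}
and let $V(t)=\Var\psi_t$.

\begin{Proposition}\label{variance}
Let $s>2$, $d>1/4$ and $P\in\cP$.
\begin{enumerate}
\item If $\alpha>2$, then $\|\psi_t\|_P\le C$ for $0\le t\le1$, and $\psi_t\to\psi_0$ in $L^2(P)$ as $t\to0$.
\item If $\alpha=2$, then $\|\psi_t\|_P^2\le C\log(1/t)$ for $0<t\le1/2$.
\item Let $\alpha=n=2$. Suppose that $0$ is a regular value of $G$ and that $v_Y(u)=\Var(Y|U=u)$ is continuous. Then $V(t)/\log(1/t)$ converges, as $t\to0$, to
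\begin{equation}\label{kappa}
\kappa=\frac\pi4\int_{\{G=0\}}\frac{w^2v_Y}{p}\cdot\frac{2\tr(H^2)+(\tr H)^2}{J_G}\,d\mathcal H^{D-2}.
\end{equation}
Here $J_G$ is the coarea Jacobian of $G:\R^D\to\R^2$, and $\mathcal H^{D-2}$ is Hausdorff measure.
\end{enumerate}
\end{Proposition}
\begin{proof}
See Appendix \ref{appC}.
\end{proof}

Without covariates, \eqref{kappa} is a sum over the critical points, and $J_G=|\det H|$.

\section{The Minimax Rate of PEACE}\label{rate}

We now state the main result. Put $\bar\alpha=\max\{\alpha,1\}$ and
\[
\gr=\frac{4(s-1)}{4s+D},\qquad
\gf=\frac{(1+\alpha)(s-1)}{2s+D},\qquad
\gd=\frac{s-1+\bar\alpha}{2s+\bar\alpha}.
\]

\begin{Theorem}\label{main}
Let $s\ge2$, $d>0$ and $0\le\alpha\le n$, and let $L$ be sufficiently large. Define
\[
\gamma=\min\Bigl\{\tfrac12,\ 2d,\ \gr,\ \gf,\ \gd\Bigr\}.
\]
Then $\cR_N\le N^{-\gamma+o(1)}$. Moreover,
\[
\cR_N=N^{-\gamma+o(1)},
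\]
except possibly when $1<\alpha<2$ and $(\alpha-1)(s-1)\ge D-1$.
\end{Theorem}
\begin{proof}
See Appendix \ref{appB}.
\end{proof}

Each exponent corresponds to a change of $g$ that the data cannot detect.
\begin{itemize}
\item The exponent $1/2$ comes from a fixed perturbation of size $N^{-1/2}$.
\item The exponent $2d$ comes from treatment values of density about $1/N$. They are hardly observed, but they have weight about $N^{-2d}$.
\item The exponent $\gr$ comes from fine wrinkles on a slope, which enlarge its level sets.
\item The exponent $\gf$ comes from small bumps on a plateau.
\item The exponent $\gd$ comes from a change in the height of a narrow ridge or valley.
\end{itemize}

\begin{Remark}
The exceptional range is empty when $s\le D$, and it never contains an integer $\alpha$. We do not determine the rate in that range.
\end{Remark}

\section{Efficient Estimation of PEACE}\label{eff}

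For $\alpha\ge2$ and sufficient smoothness, the estimator of Theorem \ref{main} has a normal limit. In particular, the factor $N^{o(1)}$ can be determined.

\begin{Theorem}\label{clt}
Let $\alpha\ge2$, $d>1/4$ and $s>2+D/4$. Fix $0<\eta<\frac16-\frac1{2s+2}$. There are estimators $\hat\theta$ and $\hat V$ with the following properties for every $P\in\cP$.
\begin{enumerate}
\item If $\alpha>2$, then $\sqrt N(\hat\theta-\theta)\to\mathcal N(0,V(0))$ in law.
\item If $\alpha=2$ and $V(t)/\log(1/t)\to\kappa>0$, then
\[
\sqrt{\frac N{\log N}}\,(\hat\theta-\theta)\to\mathcal N\Bigl(0,\ \kappa\Bigl(\frac1{2s+2}+\eta\Bigr)\Bigr)\quad\text{in law}.
\]
\item In both cases, if the limiting variance is positive, then $(N/\hat V)^{1/2}(\hat\theta-\theta)\to\mathcal N(0,1)$ in law.
\end{enumerate}
Further, for large $L$, we have $\cR_N\asymp N^{-1/2}$ if $\alpha>2$, and $\cR_N\asymp\sqrt{\log N/N}$ if $\alpha=2\le n$.
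\end{Theorem}
\begin{proof}
See Appendix \ref{appC}.
\end{proof}

Thus, $\hat\theta\pm1.96(\hat V/N)^{1/2}$ is an asymptotic $95\%$ confidence interval in both cases. The next theorem shows that the variances are optimal, up to the arbitrarily small $\eta$. Its bounds hold near each individual law. Let $\cR_N(P,\Lambda)$ be the minimax risk over those $Q\in\cP(s,\alpha,2L)$ with $\mathrm{KL}(Q,P)\le\Lambda/N$.

\begin{Theorem}\label{local}
Let $s>2$, $d>1/4$ and $P\in\cP$. Suppose that $Y-g(U)$ is standard normal and independent of $U$.
\begin{enumerate}
\item If $\alpha>2$, then $\displaystyle\lim_{\Lambda\to\infty}\liminf_{N\to\infty}N\,\cR_N(P,\Lambda)^2\ge V(0)$.
\item If $\alpha=2$ and $V(t)/\log(1/t)\to\kappa>0$, then
\[
\lim_{\Lambda\to\infty}\liminf_{N\to\infty}\frac N{\log N}\,\cR_N(P,\Lambda)^2\ge\frac{\kappa}{2s+2}.
\]
\item If $n=1$ and $\partial_xg=0\ne\partial_x^2g$ at some point, then $\cR_N(P,1)\ge cN^{-s/(2s+1)}$.
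\end{enumerate}
\end{Theorem}
\begin{proof}
See Appendix \ref{appC}.
\end{proof}

\begin{Corollary}\label{rootN}
Let $0\le\alpha\le n$ and let $L$ be large. If $\alpha>2$, $d>1/4$ and $s>2+D/4$, then $\cR_N=O(N^{-1/2})$. If $\alpha\le2$, or $d<1/4$, or $s<2+D/4$, then $\sqrt N\,\cR_N\to\infty$.
\end{Corollary}
\begin{proof}
See Appendix \ref{appC}.
\end{proof}

\section{Investigating Some Examples}\label{examples}

We now evaluate the above formulas in simple cases. In the first two examples there are no covariates, and $X$ and the error are independent and standard normal.

\subsection*{A Linear Response}
Let $g(x)=b\cdot x$ with $b\ne0$. There are no critical points, so (A2) holds for every $\alpha$. Here $\omega=2d(\nu\cdot x)w/p$. For $d>1/4$, Gaussian integration gives
\[
V(0)=4d^2\Bigl(\frac{I_d}{4d-1}+|b|^2I_d-\theta^2\Bigr),\qquad
I_d=\int\frac{w^2}p=\frac{16^d(2\pi)^{n(1-2d)}}{(4d-1)^{n/2}}.
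\]
The variance tends to infinity as $d$ decreases to $1/4$. This is the price of emphasizing rare treatment values when linearity is not known in advance.

\subsection*{A Response with a Best Dose}
Let $g(x)=-|x|^2/2$ and $d=1/2$. Then $\alpha=n$ and $\omega=2\bigl((n-1)/|x|-|x|\bigr)$. For $n\ge3$,
\[
V(0)=\frac{4(2n-3)}{n-2}+4\Var|X| .
\]
For $n=2$, formula \eqref{kappa} gives $\kappa=4$, so the variance bound is $2\log N/((s+1)N)$. For $n=1$, the local minimax error is at least $cN^{-s/(2s+1)}$.

\subsection*{All Five Exponents Occur}
Let $n=D=3$. In each column below, exactly one term attains the minimum.
\[
\begin{array}{c|ccccc}
(s,\alpha,d)&(3,3,1)&(3,3,\frac18)&(2,3,1)&(3,0,1)&(3,1,1)\\ \hline
\text{smallest term}&1/2&2d&\gr&\gf&\gd\\
\gamma&1/2&1/4&4/11&2/9&3/7
\end{array}
\]

\section{Conclusion}\label{concl}

We have found how accurately PEACE can be learned from data. The answer depends on the degree, the smoothness, and the size of the set where the treatment gradient is small. For $d>1/4$ and generic, sufficiently smooth surfaces, three treatments allow efficient estimation at the parametric rate. With critical points present, two treatments cost a logarithm and one treatment costs a power of $N$.

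Our estimator uses the values of $s$ and $\alpha$, and it requires a very smooth density. Adaptation, rough densities, the exceptional range in Theorem \ref{main}, and the exact rates at $d=1/4$ and $s=2+D/4$ are not settled here.

\begin{thebibliography}{99}
\bibitem{AT} J.-Y. Audibert and A. B. Tsybakov, \emph{Fast learning rates for plug-in classifiers}, Ann. Statist. \textbf{35} (2007), 608--633.
\bibitem{BR} P. J. Bickel and Y. Ritov, \emph{Estimating integrated squared density derivatives: sharp best order of convergence estimates}, Sankhy\=a Ser. A \textbf{50} (1988), 381--393.
\bibitem{BM} L. Birg\'e and P. Massart, \emph{Estimation of integral functionals of a density}, Ann. Statist. \textbf{23} (1995), 11--29.
\bibitem{CL} T. T. Cai and M. G. Low, \emph{Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional}, Ann. Statist. \textbf{39} (2011), 1012--1041.
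\bibitem{CG} X. Chen and W. Y. Gao, \emph{Semiparametric learning of integral functionals on submanifolds}, arXiv:2507.12673.
\bibitem{FS} U. Faghihi and A. Saki, \emph{Probabilistic easy variational causal effect}, arXiv:2403.07745.
\bibitem{GS} N. Garc\'ia Trillos and D. Slep\v cev, \emph{Continuum limit of total variation on point clouds}, Arch. Ration. Mech. Anal. \textbf{220} (2016), 193--241.
\bibitem{GG} M. Ghisi and M. Gobbino, \emph{Higher order Glaeser inequalities and optimal regularity of roots of real functions}, Ann. Sc. Norm. Super. Pisa Cl. Sci. \textbf{12} (2013), 1001--1021.
\bibitem{GL} R. D. Gill and B. Y. Levit, \emph{Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound}, Bernoulli \textbf{1} (1995), 59--79.
\bibitem{HJM} Y. Han, J. Jiao and R. Mukherjee, \emph{On estimation of $L_r$-norms in Gaussian white noise models}, Probab. Theory Related Fields \textbf{177} (2020), 1243--1294.
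\bibitem{HGT} A. J. Hu, A. Green and R. J. Tibshirani, \emph{The Voronoigram: minimax estimation of bounded variation functions from scattered data}, arXiv:2212.14514.
\bibitem{Janzing} D. Janzing, D. Balduzzi, M. Grosse-Wentrup and B. Sch\"olkopf, \emph{Quantifying causal influences}, Ann. Statist. \textbf{41} (2013), 2324--2358.
\bibitem{KP} G. Kerkyacharian and D. Picard, \emph{Estimating nonquadratic functionals of a density using Haar wavelets}, Ann. Statist. \textbf{24} (1996), 485--507.
\bibitem{KT} S. Khan and E. Tamer, \emph{Irregular identification, support conditions, and inverse weight estimation}, Econometrica \textbf{78} (2010), 2021--2042.
\bibitem{LNS} O. Lepski, A. Nemirovski and V. Spokoiny, \emph{On estimation of the $L_r$ norm of a regression function}, Probab. Theory Related Fields \textbf{113} (1999), 221--253.
\bibitem{LvdL} A. R. Luedtke and M. J. van der Laan, \emph{Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy}, Ann. Statist. \textbf{44} (2016), 713--742.
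\bibitem{NR} W. K. Newey and J. M. Robins, \emph{Cross-fitting and fast remainder rates for semiparametric estimation}, arXiv:1801.09138.
\bibitem{NS} W. K. Newey and T. M. Stoker, \emph{Efficiency of weighted average derivative estimators and index models}, Econometrica \textbf{61} (1993), 1199--1223.
\bibitem{Pearl} J. Pearl, \emph{Causality}, 2nd ed., Cambridge University Press, 2009.
\bibitem{RLTV} J. Robins, L. Li, E. Tchetgen and A. van der Vaart, \emph{Higher order influence functions and minimax estimation of nonlinear functionals}, IMS Collections \textbf{2} (2008), 335--421.
\bibitem{Rubin} D. B. Rubin, \emph{Estimating causal effects of treatments in randomized and nonrandomized studies}, J. Educ. Psychol. \textbf{66} (1974), 688--701.
\bibitem{Tsy} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}, Springer, 2009.
\bibitem{Yomdin} Y. Yomdin, \emph{The geometry of critical and near-critical values of differentiable mappings}, Math. Ann. \textbf{264} (1983), 495--515.
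\bibitem{Yu} F. Yu, \emph{Identification and estimation of optimal continuous treatment effects}, arXiv:2609.19031.
\bibitem{ZCG} Y. Zhang, Y.-C. Chen and A. Giessing, \emph{Nonparametric inference on dose-response curves under positivity violations via integrated derivative effects}, arXiv:2405.09003.
\end{thebibliography}

\appendix

\section{Some Results on Small Gradients}\label{appA}

The first lemma shows that a random linear tilt produces a margin condition.

\begin{Lemma}\label{tilt}
Let $G:\R^D\to\R^n$ be measurable, and let $v$ be uniform on the ball of radius $\tau$ in $\R^n$. For every $A>0$, with probability at least $1-C_n/A$,
\[
\mu\{|G+v|\le t\}\le A\,(t/\tau)^n\,\mu\{|G|\le2\tau\}\qquad\text{for all }0<t\le\tau.
\]
\end{Lemma}
\begin{proof}
Let $m$ be the image under $-G$ of the restriction of $\mu$ to $\{|G|\le2\tau\}$. We may assume $m\neq0$. The left side equals $m(\overline B(v,t))$. By the Hardy--Littlewood maximal inequality, the set of $v$ with $\sup_tt^{-n}m(\overline B(v,t))>\ell$ has volume at most $C_nm(\R^n)/\ell$. Take $\ell=A\tau^{-n}m(\R^n)$.
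\end{proof}

The next lemma builds plateaus inside the model. Put $g_r(u)=(|u|-r)_+^s$ for $0<r\le1$. The top-order H\"older seminorm of $g_1$ on $\R^D$ is finite, and $g_r=r^sg_1(\cdot/r)$ has the same seminorm. Since $g_r$ vanishes near $0$, it satisfies (A1) uniformly in $r$.

\begin{Lemma}\label{plateau}
Let $0\le\alpha\le n$, $\alpha\sigma<D$, $0<\tau<1$ and $r=\tau^{\alpha/D}$. Let $\zeta\in C^1$ be supported in $\{|u|\le r\}$, and let $v$ be as in Lemma \ref{tilt}. With probability at least $0.99$, the function $g_r+\zeta+v\cdot x$ satisfies \textup{(A2)} with a constant that depends only on $s,\alpha,n,D$.
\end{Lemma}
\begin{proof}
Let $G=\nabla(g_r+\zeta)$. For $|u|\ge2r$ we have $|G|\ge c|u|^\sigma|x|/|u|$. The fraction of a centred sphere on which $|x|/|u|\le y$ is at most $C\min\{1,y\}^n\le Cy^\alpha$. Hence, for $t\ge\tau$,
\[
\mu\{|G|\le2t\}\le Cr^D+Ct^\alpha\int|u|^{-\alpha\sigma}d\mu\le Ct^\alpha .
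\]
Since $|v|\le\tau$, this proves (A2) for $t\ge\tau$. For $t<\tau$, Lemma \ref{tilt} gives the bound $C(t/\tau)^n\tau^\alpha\le Ct^\alpha$.
\end{proof}

The last lemma says that a smooth function can return to zero many times only if it is small on a large set. It is in the spirit of \cite{Yomdin,GG}.

\begin{Lemma}\label{osc}
Let $\sigma\ge1$, let $I$ be a compact interval, and let $G:I\to\R^n$ have $C^\sigma$ norm at most $1$. For every $\lambda>0$,
\[
\frac1\lambda\int_{\{|G|\le\lambda\}}|G'|\le C_{\sigma,n}\Bigl(1+\int_I(|G|+\lambda)^{-1/\sigma}\Bigr).
\]
\end{Lemma}
\begin{proof}
Put $k=\lceil\sigma\rceil-1$ and $\ell=\lambda^{1/\sigma}$. Let $t_1<\dots<t_m$ be a maximal $\ell$-separated subset of $\{|G|\le\lambda\}$. Within distance $\ell$ of $t_i$, the Taylor polynomial $T$ of degree $k$ satisfies $|G-T|\le C\lambda$ and $|G'-T'|\le C\lambda/\ell$. Each coordinate of $T$ has at most $k+1$ intervals of monotonicity, so $\int_{\{|T|\le C\lambda\}}|T'|\le C\lambda$. Therefore the left side is at most $Cm$.

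Now let $J$ be the interval spanned by $k+2$ consecutive points $t_i$, so that $|J|\ge\ell$. Let $T$ be the polynomial of degree at most $k$ that interpolates $G$ at $k+1$ of these points. Lagrange's formula gives $|T|\le C\lambda(|J|/\ell)^k\le C|J|^\sigma$ on $J$. By Rolle's theorem, every derivative of order at most $k$ of each coordinate of $G-T$ has a zero in $J$. Thus $|G-T|\le C|J|^\sigma$ on $J$. It follows that $\int_J(|G|+\lambda)^{-1/\sigma}\ge c$. There are $\lfloor m/(k+2)\rfloor$ disjoint intervals of this kind, which bounds $m$ as required.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{appB}

\subsection*{The Upper Bound}
We write $A\preceq B$ if $A\le e^{C\sqrt{\log N}}B$ for large $N$, uniformly over $\cP$. Put
\[
\gamma_0=\min\{1/2,\gr,\gf,\gd\}.
\]
Call the parameters \emph{regular} if $\alpha\ge2$ and $s>2+D/4$. In that case
\begin{equation}\label{sixth}
\frac{\sigma}{2s+D}>\frac16,\qquad \gf>\frac12,\qquad \gr>\frac12 .
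\end{equation}
For regular parameters we also prove a finer expansion, which is needed for Theorem \ref{clt}. That case does not use the restriction $\alpha\le n$.

\medskip\noindent\emph{Step 1: localization.}
Split the sample into four auxiliary parts of size $\lfloor N/\log N\rfloor$ and a main part. Let $\mathbb P$ denote the average over the main part. Take a smooth $\chi\ge0$, supported in $(-1,1)^D$, whose translates $\chi_k=\chi(\cdot-k)$, $k\in\mathbb Z^D$, sum to $1$. Put
\[
\theta_k=\int\chi_kw|G|,\qquad I_k=k+[-2,2]^D,\qquad w_k=p(k)^{d_*}.
\]
By (A4), $p/p(k)$, its reciprocal, and its derivatives up to order $\beta$ are bounded by $Ce^{C|k|}$ on $k+[-3,3]^D$. By \eqref{wp}, also $w+|\nabla w|\le Ce^{C|k|}w_k$ there.

Let $M_k$ be the number of points of the first part in $k+[0,1)^D$. We \emph{keep} $k$ if $M_k\ge M_*=\exp((\log N)^{2/3})$. Note that every negative power of $M_*$ outweighs the factor allowed by $\preceq$.

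By Chernoff's inequality and the tail bound in (A4), the following hold with probability $1-O(N^{-2})$. Every kept $k$ has $|k|\le C\sqrt{\log N}$, and $M_k$ is within a factor $2$ of its mean. In particular, $M_k\preceq Np(k)\preceq M_k$. Every discarded $k$ has $p(k)\le N^{-1+o(1)}$. Since $\sum_ke^{C|k|}p(k)^c$ is bounded for each $c>0$, we obtain
\begin{equation}\label{discard}
\sum_{k\text{ discarded}}\theta_k\le N^{-d_*+o(1)}.
\end{equation}

\medskip\noindent\emph{Step 2: pilot estimates.}
Fix a kept $k$, write $M=M_k$, and put
\[
h=M^{-1/(2s+D)},\qquad \epsilon=h^\sigma,\qquad \delta=M^{-1/2}h^{-1/4}.
\]
Then $\delta\le h^s$ and $\delta\epsilon\le M^{-1/2}h^{3/4}$. Let $K$ be a smooth even kernel, supported in the unit ball, with integral $1$ and vanishing moments of orders $1,\dots,\beta$.

From the second part, form kernel estimates $\hat p$ and $\hat p_Z$ with bandwidth $h_0=M^{-1/(2\beta+D)}$. Let $\hat g(u)$ be the average of $K_h(u-U)Y$ over that part, divided by $\hat p(u)$.

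Bernstein's inequality and a union bound over a polynomially fine grid show the following, with probability $1-O(N^{-2})$ for all kept $k$ at once. For $j\le\lceil s\rceil$, the derivatives of order $j$ of the numerator of $\hat g$ deviate from their means by
\[
\preceq p(k)h^{-j}(Mh^D)^{-1/2}=p(k)h^{s-j}\quad\text{on }I_k.
\]
By interpolation, this deviation has $C^s$ norm $\preceq p(k)$. The mean $K_h*(gp)$ has $C^s$ norm $\preceq p(k)$, and its derivatives of order $j\le2$ have bias $\preceq p(k)h^{s-j}$. The same argument gives relative errors $\preceq h_0^{\beta-j}\le\delta$ for the derivatives of both densities. Here we use the choice of $\beta$ and the inequality $p_Z\ge p/L$.

Consequently, on $I_k$,
\begin{gather}
\|\hat p/p-1\|_{C^s}+\|\hat p_Z/p_Z-1\|_{C^s}\preceq\delta,\label{pilot1}\\
\|\hat g\|_{C^s}\preceq1,\qquad |\partial^j(\hat g-g)|\preceq h^{s-j}\quad(j=0,1,2).\label{pilot2}
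\end{gather}
Call the event of Steps 1 and 2 \emph{good}. From now on we condition on the first two parts and work on this event.

Put $\hat G=\nabla\hat g$, $\hat w=4^d\hat p^{2d}\hat p_Z^{1-2d}$ and
\[
\hat r=\frac{Y-\hat g(U)}{\hat p(U)},\qquad e=(g-\hat g)\frac p{\hat p},\qquad e_b=K_b*e .
\]
On the support of $\chi_k$, for $0\le b\le1$, we have
\begin{equation}\label{ebounds}
|\nabla e_b|\preceq\epsilon,\qquad |e-e_b|\preceq b^s,\qquad |\nabla(e-e_b)|\preceq b^\sigma,\qquad |\hat G+\nabla e-G|\preceq\delta\epsilon .
\end{equation}
If $R$ is supported in $I_k$, then the average of $R(U)\hat r$ over any unused part has
\begin{equation}\label{riesz}
\text{mean }\int Re\qquad\text{and variance }\preceq M^{-1}\|R\|_2^2 .
\end{equation}

\medskip\noindent\emph{Step 3: expansion.}
Our target accuracy is $\rho=M^{-\gamma_0}$. For regular parameters we take instead $\rho=M^{-1/2-c_0}$, with a sufficiently small fixed $c_0>0$. In both cases
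\begin{equation}\label{rho}
\rho\ge\max\{\epsilon^{1+\alpha},\ M^{-\gr},\ \epsilon^4,\ \delta\epsilon\}.
\end{equation}

Choose a smooth function $\Phi_1$ on $\R^n$ that equals $|v|$ for $|v|\ge1$, and put $\Phi(v)=\epsilon\Phi_1(v/\epsilon)$. Its derivatives satisfy $|\Phi^{(j)}(v)|\le C(|v|+\epsilon)^{1-j}$ for $j\ge1$.

A \emph{level} is a number $\lambda=2^i\epsilon\le1$ with $i\ge0$. Put
\[
\pi_\lambda=\varphi(|\hat G|/\lambda)-\varphi(2|\hat G|/\lambda),
\]
omitting the second term at the lowest level and replacing the first by $1$ at the highest. These functions sum to $1$. On the support of $\pi_\lambda$ we have $|\hat G|+\epsilon\ge\lambda/2$. By (A2) and \eqref{pilot2}, this support has volume $\preceq\lambda^\alpha$ in $I_k$.

For $j=1,2,3$ define
\[
A_{j,\lambda}=\frac{\chi_k\hat w\pi_\lambda}{j!}\,\Phi^{(j)}(\hat G),\qquad
\cQ_{j,\lambda}(f_1,\dots,f_j)=\int A_{j,\lambda}[\nabla f_1,\dots,\nabla f_j].
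\]
Since $|\nabla\hat G|\preceq1$,
\begin{equation}\label{Abounds}
|A_{j,\lambda}|\preceq w_k\lambda^{1-j},\qquad |\nabla A_{j,\lambda}|\preceq w_k\lambda^{-j}.
\end{equation}
Also put $A_0=\chi_k\hat w\Phi(\hat G)$ and
\[
\hat\psi^0_k=2d\,\frac{A_0(U)}{\hat p(U)}+(1-2d)\frac{\int A_0(x,Z)\,dx}{\hat p_Z(Z)} .
\]
The last fraction equals $(p_Z/\hat p_Z)\,\E((A_0/p)(U)|Z)$. Hence $\Var(\mathbb P\hat\psi_k^0)\preceq w_k^2/M$. We claim that
\begin{equation}\label{expansion}
\Bigl|\theta_k-\E\hat\psi_k^0-\sum_{j=1}^3\sum_\lambda\cQ_{j,\lambda}(e,\dots,e)\Bigr|\preceq w_k\rho .
\end{equation}

Indeed, replacing $|G|$ by $\Phi(G)$ costs $\preceq w_k\epsilon^{1+\alpha}$. Next, $\hat w(2d\,p/\hat p+(1-2d)p_Z/\hat p_Z)$ is the linearization of $w$ at $(\hat p,\hat p_Z)$. Thus $\E\hat\psi_k^0$ differs from $\int\chi_kw\Phi(\hat G)$ by $\preceq w_k\delta^2$. In the remaining integral $\int\chi_kw(\Phi(G)-\Phi(\hat G))$, replacing $w$ by $\hat w$ and $G$ by $\hat G+\nabla e$ costs $\preceq w_k\delta\epsilon$.

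Finally, expand $\Phi$ to third order at $\hat G$. Every $v$ between $\hat G$ and $\hat G+\nabla e$ satisfies $|\hat G|+\epsilon\preceq|v|+\epsilon$. So the integrated remainder is
\[
\preceq w_k\epsilon^4\sum_\lambda\lambda^{\alpha-3}\preceq w_k(\epsilon^4+\epsilon^{1+\alpha}).
\]
This proves \eqref{expansion}.

\medskip\noindent\emph{Step 4: estimating the terms when $\alpha\ge1$.}
Let
\[
a=M^{-1/(2s+\alpha)}\quad(1\le\alpha<2),\qquad a=M^{-1/(2s+2)-\eta}\quad(\alpha\ge2),
\]
where $\eta>0$ is fixed. Then $a^{\alpha+\sigma}\le\rho$, after decreasing $c_0$ if necessary. Put $a_\lambda=a$ if $\lambda\le a$, and $a_\lambda=0$ otherwise.

For $j=2,3$ define
\[
S=S_j(\lambda)=\lambda^{\alpha+1-j}\epsilon^j/\rho .
\]
We have $|\cQ_{j,\lambda}(e,\dots,e)|\preceq w_k\rho S$, so we drop the term if $S\le1$. By \eqref{rho}, this happens at all levels when $j\ge1+\alpha$. If $S>1$, put
\[
b=hS^{-1/(2\sigma)},\qquad \xi^2=M^{-1}b^{-D-2}=\epsilon^2S^{(D+2)/(2\sigma)} .
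\]
Let $\hat e^{(1)}(u)$ and $\hat e^{(2)}(u)$ be the averages of $K_b(u-U)\hat r$ over the third and fourth parts. They are independent and have mean $e_b$. By \eqref{ebounds} and \eqref{riesz},
\begin{equation}\label{xi}
\E|\nabla\hat e^{(i)}|^2\preceq\xi^2,\qquad \E|\nabla^2\hat e^{(i)}|^2\preceq b^{-2}\xi^2 .
\end{equation}

For $j=1$, and for each retained term with $j=2,3$, define
\begin{align*}
F_{j,\lambda}&=A_{j,\lambda}[\nabla\hat e^{(1)},\dots,\nabla\hat e^{(j-1)},\,\cdot\,],\\
R_{j,\lambda}&=-\bigl(jK_{a_\lambda}-(j-1)K_b\bigr)*\dv F_{j,\lambda}.
\end{align*}
For $j=1$ the bandwidth $b$ does not appear. We estimate the term by $\mathbb P(R_{j,\lambda}\hat r)$. By \eqref{riesz} and independence, the mean of this estimate is
\[
\cQ_{j,\lambda}\bigl(e_b,\dots,e_b,\ je_{a_\lambda}-(j-1)e_b\bigr).
\]
Replacing $e_{a_\lambda}$ by $e$ changes nothing if $\lambda>a$. If $\lambda\le a$, it costs
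\[
\preceq w_k\lambda^{\alpha+1-j}\epsilon^{j-1}a^\sigma\le w_ka^{\alpha+\sigma}\le w_k\rho .
\]
After this replacement, the mean is the linearization of $\cQ_{j,\lambda}(e,\dots,e)$ at $e_b$. Its error vanishes for $j=1$. For $j\ge2$ it is
\[
\preceq w_k\lambda^{\alpha+1-j}\epsilon^{j-2}b^{2\sigma}=w_k\rho .
\]
Thus every bias is $\preceq w_k\rho$.

\medskip\noindent\emph{Step 5: the variances when $\alpha\ge1$.}
If $\lambda\le a$, we put the derivative in $R_{j,\lambda}$ on the kernels. If $\lambda>a$, we put it on $F_{j,\lambda}$. For $j=1$, \eqref{riesz} and \eqref{Abounds} then bound the variance by
\[
\preceq w_k^2M^{-1}\lambda^\alpha(\lambda+a)^{-2}\le w_k^2M^{-1}\max\{1,a^{\alpha-2}\}\le w_k^2M^{-2\gamma_0}.
\]
Here $M^{-1}a^{\alpha-2}=M^{-2\gd}$ for $1\le\alpha<2$.

For $j=2,3$, use \eqref{xi} as well. The expected variance given the auxiliary parts is $\preceq w_k^2(T_1+T_2)$, where
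\[
T_1=\frac{\lambda^\alpha}{Mb^2}\Bigl(\frac\xi\lambda\Bigr)^{2j-2},\qquad
T_2=\frac{\lambda^\alpha}{M(\lambda+a)^2}\Bigl(\frac\xi\lambda\Bigr)^{2j-2}.
\]
The mean given the auxiliary parts is
\[
\cQ_{j,\lambda}\bigl(\hat e^{(1)},\dots,\hat e^{(j-1)},\ je_{a_\lambda}-(j-1)e_b\bigr).
\]
As a function of one of those parts, it is an average of $-(K_b*\dv F')\hat r$ for a field $F'$ with $\E\|F'\|_2^2\preceq w_k^2\lambda^\alpha(\xi/\lambda)^{2j-2}$. By the Efron--Stein inequality and \eqref{riesz}, its variance is $\preceq w_k^2T_1$. It remains to show that $T_1,T_2\le\rho^2$.

The retained levels lie in $[\lambda_*,1]$, where $S_j(\lambda_*)=1$ and $\lambda_*\ge\epsilon$. Since $M^{-1}=\epsilon^2h^{D+2}$,
\begin{equation}\label{T1}
T_1=\rho^2\lambda^{-\alpha}h^DS^{m_j/(2\sigma)},\qquad m_2=4s+D,\quad m_3=4s+2D+2 .
\end{equation}
This is a constant times a power of $\lambda$, so it suffices to check the two endpoints.

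At $\lambda=1$, the inequality $\rho\ge M^{-\gr}$ gives $S^{1/(2\sigma)}\le h^{-D/m_2}$ for $j=2$. For $j=3$ it gives
\[
S^{1/(2\sigma)}\le h^{1/2-D/m_2}\le h^{-D/(2m_2)} .
\]
As $m_3\le2m_2$, we get $T_1\le\rho^2$ at $\lambda=1$ in both cases. At $\lambda_*$ we have $b=h$ and $\xi=\epsilon$, so
\begin{equation}\label{T1star}
T_1(\lambda_*)\le M^{-1}\lambda_*^{\alpha-2}(\epsilon/h)^2 .
\end{equation}

\emph{Suppose that $\alpha\ge2$.} We have $T_2\le T_2':=M^{-1}\lambda^{\alpha-2}(\xi/\lambda)^{2j-2}$. This is also a constant times a power of $\lambda$, and $T_2'(1)\le T_1(1)$. At the other endpoint,
\[
T_1(\lambda_*)\le M^{-1}h^{2(s-2)},\qquad T_2'(\lambda_*)\le M^{-1}(\epsilon/\lambda_*)^2 .
\]
Both are at most $M^{-1}$, which suffices unless the parameters are regular. In the regular case, $s>2$ and
\[
(\epsilon/\lambda_*)^{\alpha+1-j}=\epsilon^{1+\alpha}/\rho=M^{1/2+c_0-\gf}.
\]
By \eqref{sixth}, both bounds are at most $M^{-1-2c_0}$ when $c_0$ is small.

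\emph{Suppose that $1<\alpha<2$.} Then $j=2$ and $D\ge n\ge2$. By \eqref{T1} and \eqref{T1star},
\[
T_1(\lambda_*)\le\min\{\rho^2h^{D-\alpha\sigma},\ M^{-1}h^{\alpha\sigma-2}\}\le\rho^2,
\]
because either $\alpha\sigma\le D$ or $\alpha\sigma\ge2$.

To bound $T_2$, put $y=(\alpha-1)(D+2)/(2\sigma)$. From $\rho\ge\epsilon^{1+\alpha}$ we get $S\le(\lambda/\epsilon)^{\alpha-1}$, and hence
\[
T_2\le M^{-1}a^{\alpha-2}(\lambda/\epsilon)^{y-2}.
\]
If $y\le2$, this is at most $M^{-2\gd}\le\rho^2$. If $y>2$, we use $\lambda\le1$ and $\rho\ge\epsilon^{1+\alpha}$ again:
\begin{align*}
T_2/\rho^2&\le a^{\alpha-2}h^{D+2}\epsilon^{-y-2(\alpha-1)}\le a^{\alpha-2}h^{D+2}\epsilon^{-\alpha y}\\
&=a^{\alpha-2}h^{(D+2)(2-\alpha)(1+\alpha)/2}\le(h^{D+2}/a)^{2-\alpha}\le1 .
\end{align*}
For $\alpha=1$, no term with $j\ge2$ is retained.

\medskip\noindent\emph{Step 6: the case $\alpha<1$.}
All terms with $j\ge2$ are dropped, as in Step 4. The linear terms sum to $\int F\cdot\nabla e$, where $F=\chi_k\hat w\,\Phi^{(1)}(\hat G)$.

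Normalize $\hat G$ by a bound $\preceq1$ on its $C^\sigma$ norm, and apply Lemma \ref{osc} on lines parallel to the treatment axes. Integrating over the lines and summing over dyadic $\lambda$ gives
\[
\int_{I_k}\frac{|\nabla\hat G|}{|\hat G|+\epsilon}\preceq1+\int_{I_k}(|\hat G|+\epsilon)^{-1/\sigma}\preceq\Gamma:=1+h^{\alpha\sigma-1}.
\]
Thus $\|\dv F\|_1\preceq w_k\Gamma$. We use the estimate $\mathbb P(R\hat r)$ with $R=-K_a*\dv F$. By \eqref{ebounds}, its bias is $\preceq w_k\Gamma a^s$. Since $\|R\|_2^2\le\|R\|_1\|R\|_\infty$, its variance is $\preceq w_k^2\Gamma/(Ma)$.

If $\alpha\sigma\ge1$, take $a=M^{-1/(2s+1)}$. The error is then $\preceq w_kM^{-\gd}$. If $\alpha\sigma<1$, take $a=h$. The bias is $\preceq w_k\epsilon^{1+\alpha}$, and the variance is $\preceq w_k^2\epsilon^{2+\alpha}h^D\le w_k^2\epsilon^{2+2\alpha}$.

\medskip\noindent\emph{Step 7: summation.}
Let $\hat\theta_k$ be $\mathbb P\hat\psi_k^0$ plus the estimates constructed above. Its conditional root mean square error is
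\[
\preceq w_kM^{-\gamma_0}\preceq(M/N)^{d_*}M^{-\gamma_0}\le N^{-\min\{d_*,\gamma_0\}}=N^{-\gamma}.
\]
Let $\hat\theta$ be the sum of $\hat\theta_k$ over the kept $k$, truncated to a fixed bounded interval that contains the closure of $\theta(\cP)$ in its interior. Set $\hat\theta=0$ if a pilot density fails to be positive on its cube. There are $\preceq1$ kept cubes, and the good event has probability $1-O(N^{-2})$. Together with \eqref{discard}, this proves the upper bound.

For regular parameters, put $\hat\psi_k=\hat\psi_k^0+\sum_\lambda R_{1,\lambda}\hat r$ and $\hat\psi=\sum_{k\text{ kept}}\hat\psi_k$. All biases, and all fluctuations of the terms with $j\ge2$, are $\preceq w_kM^{-1/2-c_0}$. If also $d>1/4$, then on the good event and before truncation,
\begin{equation}\label{linear}
\hat\theta-\theta=\mathbb P\hat\psi-\E\hat\psi+\Delta_N,\qquad \E\Delta_N^2\le N^{-1-c}.
\end{equation}

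\subsection*{The Lower Bound}
Let $U$ be standard normal. Given a base function $g_0$ and a perturbation $\zeta$ with $|\zeta|\le1$, let $Y=g_0(U)+E$, where $E\in\{-1,1\}$ has conditional mean $\zeta(U)$. The regression function is $g_0+\zeta$, and we write $\theta(g_0+\zeta)$ for its PEACE. The divergence of this law from the one with $\zeta=0$ is at most $\E\zeta(U)^2$. Conditions (A1), (A3) and (A4) hold for all the laws below when $L$ is large.

\medskip\noindent\emph{The exponents $1/2$ and $2d$.}
Let $g_0=x_1$. Let $\Psi$ be smooth and nondecreasing, with $\Psi=0$ on $(-\infty,0]$ and $\Psi=1$ on $[1,\infty)$. Take $\zeta=N^{-1/2}\Psi(x_1)$ or $\zeta=\Psi(x_1-\sqrt{2\log N})$. In both cases $|G|\ge1$ and $\E\zeta^2\le1/N$. The value of $\theta$ increases by $\int w\,\partial_1\zeta$. This is at least $cN^{-1/2}$ in the first case and at least
\[
c\exp\bigl(-d(\sqrt{2\log N}+1)^2\bigr)=N^{-2d-o(1)}
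\]
in the second. Apply (T1).

\medskip\noindent\emph{The exponent $\gr$ for $n\ge2$.}
Let $g_0=x_1$ and $b=N^{-2/(4s+D)}$. Place $m\asymp b^{-D}$ bumps $\zeta_i=c_1b^s\varphi(|u-u_i|/b)$ with disjoint supports in the unit ball. Let $\zeta=\sum\vartheta_i\zeta_i$ with independent uniform signs $\vartheta_i$.

The $\chi^2$ divergence of the resulting mixture from the sample law with $\zeta=0$ satisfies
\[
1+\chi^2=\E_\vartheta\Bigl(1+\sum_i\vartheta_i\,\E\zeta_i^2\Bigr)^N\le\exp\Bigl(\frac{N^2}2\sum_i(\E\zeta_i^2)^2\Bigr)\le e^{Cc_1^4}.
\]
For small $c_1$, the total variation distance is at most $0.1$ and $|\nabla\zeta|\le1/2$. Then (A2) holds, and
\[
\theta(g_0+\zeta)-\theta(g_0)\ge\int w\,\partial_1\zeta+\frac14\int w(\partial_2\zeta)^2 .
\]
The first integral has a symmetric law, and the second is at least $cb^{2\sigma}$. By (T2), $\cR_N\ge cN^{-\gr}$.

\medskip\noindent\emph{The exponent $\gf$ for $\alpha\sigma<D$.}
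Fix $0<\eta<1$ and an integer $J>4/\eta$. Since $|t|$ is not a polynomial, there are probability measures $\Pi_0,\Pi_1$ on $[-1,1]$ with equal moments up to order $J$ and with $\int|t|\,d\Pi_1>\int|t|\,d\Pi_0$. Put
\[
h=N^{-(1+\eta)/(2s+D)},\qquad \tau=c_1h^\sigma,\qquad r=\tau^{\alpha/D},
\]
where $c_1$ is small in terms of $J$. Place $m\asymp(r/h)^D\to\infty$ disjoint bumps $\zeta_i=h^s\varphi(|u-u_i|/h)$ in the ball of radius $r$.

Let $g_0=g_r+v\cdot x$ and $\zeta=\sum\vartheta_i\zeta_i$, where the $\vartheta_i$ are independent with common law $\Pi_0$ or $\Pi_1$. By Lemma \ref{plateau} and Fubini's theorem, we can fix $|v|\le\tau$ so that (A2) holds with probability at least $0.98$ under each prior. The constant in (A2) does not depend on $\eta$.

We have
\[
\theta(g_0+\zeta)-\theta(g_0)=\sum_i|\vartheta_i|\int w|\nabla\zeta_i|+O(\tau r^D),\qquad \int w|\nabla\zeta_i|\asymp h^{\sigma+D}.
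\]
The means of the sum under the two priors differ by at least $c_Jh^\sigma r^D$, while its standard deviations are $o(h^\sigma r^D)$. For small $c_1$, the priors are therefore separated as in (T2), with $\Delta\asymp h^{\sigma(1+\alpha)}$.

Given the design points $U_1,\dots,U_N$, the signs $E_l$ in different bumps are independent under both mixtures. In bump $i$, their density with respect to uniform signs is $\E_\vartheta\prod_l(1+\vartheta\zeta_i(U_l)E_l)$. Expand this product. The terms of degree at most $J$ agree under the two priors. By orthogonality, the squared $L^2$ distance of the two densities, averaged over the design, is at most
\[
4\sum_{j>J}\binom Nj(\E\zeta_i^2)^j\le C_JN^{-\eta J}.
\]
So the total variation distance of the mixtures is at most $C_JmN^{-\eta J/2}$. This tends to $0$, since $m\le CN^2$. By (T2), $\cR_N\ge cN^{-(1+\eta)\gf}$ for every fixed $\eta$.

\medskip\noindent\emph{The exponent $\gd$.}
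If $\alpha\le1$, take $g_0=x_1^2/2$, $a=N^{-1/(2s+1)}$ and $\zeta=-a^s\varphi(x_1/a)$. Then $|\nabla(g_0+\zeta)|=|x_1|+|\partial_1\zeta|$, so (A2) holds. Moreover, $\E\zeta^2\le C/N$, and $\theta$ increases by at least $ca^s$. Apply (T1).

Now let $1<\alpha<2$ and $(\alpha-1)\sigma<D-1$. Write $u=(x_1,u')$ and $x=(x_1,x')$. Put $a=N^{-1/(2s+\alpha)}$ and $r=a^{(\alpha-1)/(D-1)}$, so that $a/r\to0$. Apply Lemma \ref{plateau} with $(n-1,D-1,\alpha-1)$ in place of $(n,D,\alpha)$ and with $\tau=a$. It gives $v$ with $a/2\le|v|\le a$ such that $g_r(u')+v\cdot x'$ has margin exponent $\alpha-1$. Hence
\[
g_0=x_1^2/2+g_r(u')+v\cdot x'
\]
has margin exponent $\alpha$.

Let $\zeta=-a^s\varphi(x_1/a)\varphi(2|u'|/r)$. On its support, $\nabla g_0=(x_1,v)$. Adding $\zeta$ does not decrease the absolute value of the first component, and it changes the others by $O(a^s/r)=o(|v|)$. Thus (A2) is preserved up to a constant. Also $\E\zeta^2\le Ca^{2s+1}r^{D-1}=C/N$.

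Where $\partial_1\zeta\ne0$, it has the sign of $x_1$, and $|x_1|\ge|v|$. By convexity of the norm,
\[
\theta(g_0+\zeta)-\theta(g_0)\ge\int w\,\frac{\nabla g_0\cdot\nabla\zeta}{|\nabla g_0|}\ge ca^sr^{D-1}-Ca^{s+1}r^{D-2}\ge ca^{s+\alpha-1}.
\]
By (T1), $\cR_N\ge cN^{-\gd}$.

\medskip\noindent\emph{The remaining cases.}
In the cases not covered above, the exponent in question can be removed from the minimum. If $\alpha\ge2$, then $\gd\ge1/2$. If $\alpha\sigma\ge D$, then $\gf\ge(\sigma+D)/(2s+D)$. The last number is at least $1/2$ for $D\ge2$, and it equals $\gd$ for $D=1$. If $n=1$, then $\gr\ge2\sigma/(2s+D)\ge\gf$. This completes the proof. \qed

\section{Proofs of Other Results}\label{appC}

\subsection*{Proof of Proposition \ref{generic}}
Fix $\tau$ and let $A\to\infty$ in Lemma \ref{tilt}. For almost every $|v|\le\tau$, we obtain (A2) for $t\le\tau$ with some constant. Larger $t$ are covered because $\mu$ is finite. Now let $\tau$ run through the positive integers. \qed

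\subsection*{Proof of Proposition \ref{variance}}
Let $\psi_{t,k}$ be \eqref{psi} with $w$ replaced by $\chi_kw$, so that $\psi_t=\sum_k\psi_{t,k}$. Write $C_k$ for numbers of the form $Ce^{C|k|}p(k)^{d_*-1/2}$. They are summable, because $d_*>1/2$.

By \eqref{meancurv}, $|\dv(\chi_kw\nu)|\le Ce^{C|k|}w_k(1+|G|^{-1})$. Together with (A2) and (A3), this gives, for $0\le t<t'\le1$,
\begin{equation}\label{dyadic}
\|\psi_{1,k}\|_P\le C_k,\qquad
\|\psi_{t,k}-\psi_{t',k}\|_P^2\le C_k^2\sum_{i:\ t\le2^i\le2t'}2^{i(\alpha-2)} .
\end{equation}
Parts (1) and (2) follow.

For part (3), let $R$ be large. By \eqref{dyadic}, the cubes with $|k|>R$ contribute an arbitrarily small multiple of $\sqrt{\log(1/t)}$ to $\|\psi_t\|_P$. We may therefore replace $w$ by $w_R=w\sum_{|k|\le R}\chi_k$, and let $R\to\infty$ at the end.

After this replacement, all terms are bounded in $L^2(P)$ except the one that contains $\dv\nu$. By \eqref{meancurv} and the coarea formula, the squared norm of that term is
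\[
\int_{t<|y|<t_0}\frac1{|y|^2}\int_{\{G=y\}}\frac{w_R^2v_Y}{p}\cdot\frac{(\tr H-\nu^TH\nu)^2}{J_G}\,d\mathcal H^{D-2}\,dy+O(1),
\]
where $\nu=y/|y|$ and $t_0$ is small and fixed. Since $0$ is a regular value, the inner integral converges as $|y|\to0$, uniformly in $\nu$. If $H$ has eigenvalues $h_1,h_2$, then the angular integral is
\[
\int_0^{2\pi}(h_1\sin^2\phi+h_2\cos^2\phi)^2\,d\phi=\frac\pi4\bigl(3h_1^2+2h_1h_2+3h_2^2\bigr).
\]
This is the factor in \eqref{kappa}. \qed

\subsection*{Proof of Theorem \ref{clt}}
We use the estimator of Appendix \ref{appB} with the given $\eta$. Let $\hat V$ be the sample variance of $\hat\psi$ on the main part, and put $t_N=N^{-1/(2s+2)-\eta}$. We claim that, on the good event and uniformly over $\cP$,
\begin{equation}\label{approx}
\|\hat\psi-\psi_{t_N}\|_P=\begin{cases}o(1),&\alpha>2,\\ O(\sqrt{\log\log N}),&\alpha=2,\end{cases}
\qquad\text{and}\qquad \E\hat\psi^4\le N^{1-c}.
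\end{equation}

Fix a kept $k$. By \eqref{sixth} and the choice of $\eta$, we have $a\ge M^{-1/6}$ and $\epsilon/a\le M^{-c}$. By \eqref{pilot1} and \eqref{pilot2}, the relative density errors and their first derivatives are at most $M_*^{-c}$. The same holds for $|\hat G-G|/a$ and for the derivatives of $\hat g-g$ up to order $2$.

Let $F^-$ and $F^+$ be the sums of $F_{1,\lambda}$ over $\lambda\le a$ and over $\lambda>a$. Then
\[
R:=\sum_\lambda R_{1,\lambda}=-K_a*\dv F^--\dv F^+ .
\]
On $\{|G|>3a\}$ we have $F^-=0$ and $F^+=\chi_k\hat w\hat G/|\hat G|$. There, \eqref{meancurv} gives
\[
|\dv F^+-\dv(\chi_kw\nu)|\le Ce^{C|k|}w_kM_*^{-c}(1+|G|^{-1}).
\]
The set $I_k\cap\{|G|\le3a\}$ has volume at most $Ce^{C|k|}a^\alpha$. On it, $|F^-|$ and $a|\dv F^+|$ are at most $Ce^{C|k|}w_k$. Also, $\|K_a*\dv F^-\|_2\le Ca^{-1}\|F^-\|_2$. Finally, $\hat\psi_k^0$ is within $C_kM_*^{-c}$ of the last two terms of $\psi_{t,k}$ in $L^2(P)$. Together these bounds give
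\[
\|\hat\psi_k-\psi_{3a,k}\|_P\le C_k\bigl(M_*^{-c}\sqrt{\log N}+a^{\alpha/2-1}\bigr).
\]

We pass from $3a$ to $t_N$ by \eqref{dyadic}. For $\alpha>2$ this costs $C_ka^{\alpha/2-1}$. For $\alpha=2$, note that (A4) implies $p\ge e^{-C(1+|k|^2)}$ on $I_k$. Hence
\[
\log(a/t_N)\le\log(N/M)\le C(1+|k|^2+\log\log N),
\]
and the cost is at most $C_k\sqrt{\log\log N}$. The sum of $C_k$ over the discarded cubes is at most $N^{-c}$. Summing over $k$ proves the first claim in \eqref{approx}.

For the second claim, we have $\|R\|_\infty\preceq w_k/a$ and $\|R\|_2\preceq w_k$. Therefore
\[
N^{-1}\E\hat\psi_k^4\preceq N^{-1}p(k)^{4d_*-3}a^{-2}\preceq(M/N)^{4d_*-2}M^{-2/3}\le N^{-c}.
\]
There are $\preceq1$ kept cubes, so \eqref{approx} follows.

By \eqref{approx} and Proposition \ref{variance}, the conditional variance of $\hat\psi$ tends to $V(0)$ in case (1). In case (2) it is asymptotic to $\kappa\log(1/t_N)$. If the limiting variance is positive, the fourth moment bound gives Lyapunov's condition. By Chebyshev's inequality, it also gives $\hat V/\Var\hat\psi\to1$ in probability. If $V(0)=0$, the linear term is $o_P(N^{-1/2})$. The main part has $N(1-o(1))$ points, so \eqref{linear} proves (1)--(3).

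The upper bounds for $\cR_N$ follow from \eqref{linear}, \eqref{approx} and Proposition \ref{variance}, which are all uniform over $\cP$. The lower bound $cN^{-1/2}$ in Appendix \ref{appB} holds for every $\alpha$. For $\alpha=2\le n$, take $U$ standard normal and $g=(x_1^2+x_2^2)/2$. Then $\dv\nu=(x_1^2+x_2^2)^{-1/2}$, so $V(t)/\log(1/t)$ has a positive limit. Theorem \ref{local}(2), proved next, gives the matching lower bound. \qed

\subsection*{Proof of Theorem \ref{local}}
(1) Write $\psi_0-\theta=\omega(U)(Y-g(U))+f(U)$. The set $\{G\ne0\}$ is open and has full measure. Choose $\zeta\in C_c^\infty(\{G\ne0\})$ and $\xi\in C_c^\infty(\R^D)$ close to $\omega$ and $f$ in $L^2(P)$.

Let $Q_t$ have regression function $g+t\zeta$, standard normal errors, and density proportional to $pe^{t\xi}$. For small $|t|$ it belongs to $\cP(s,\alpha,2L)$. Its Fisher information and $\frac d{dt}\theta(Q_t)$ are continuous in $t$. At $t=0$, by \eqref{firstvar} and differentiation of $w$, they equal
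\[
I=\E\zeta^2+\Var\xi,\qquad \dot\theta=\E(\omega\zeta)+\E(f\xi).
\]
Both are arbitrarily close to $V(0)$, which we may assume positive. Apply (T3) with $t_0^2=\Lambda/(NI)$, and then let $\Lambda\to\infty$.

(2) Put $a=N^{-1/(2s+2)}$. Let $\varrho\ge0$ be a smooth mollifier supported in the unit ball. For $\lambda=2^{-i}\in[a,1]$, define
\[
\omega_\lambda=\omega\,\varphi(|u|/R)\bigl(\varphi(|G|/\lambda)-\varphi(2|G|/\lambda)\bigr),\qquad
\zeta=\sum_\lambda\varrho_{\tau\lambda}*\omega_\lambda ,
\]
where first $R$ is chosen large and then $\tau$ is chosen small.

Since $G$ is locally Lipschitz, the term with index $\lambda$ is supported in a bounded part of $\{\lambda/4\le|G|\le4\lambda\}$. These supports have bounded overlap and volume $O(\lambda^2)$. The derivatives of order $j$ of that term are $O(\lambda^{-1-j})$. Since $H$ is locally H\"older continuous, \eqref{meancurv} also gives
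\[
|\varrho_{\tau\lambda}*\omega_\lambda-\omega_\lambda|\le C_R\,\tau^{\min\{1,s-2\}}\lambda^{-1}.
\]
The region $|u|>R$ is controlled as in \eqref{dyadic}. Hence, for large $N$, $\|\zeta-\omega\mathbf 1_{\{|G|\ge a/4\}}\|_P^2$ is an arbitrarily small multiple of $\log N$. Consequently, the ratios of $I=\E\zeta^2$ and of $\E(\omega\zeta)$ to $\kappa\log(1/a)$ are arbitrarily close to $1$.

Consider $g+t\zeta$ for $|t|\le t_0=(\Lambda/(NI))^{1/2}$, with the same density and errors. Then
\[
\|t\zeta\|_{C^s}\le Ct_0a^{-1-s}\to0,\qquad |t\nabla\zeta|\le Ct_0a^{-3}|G|,
\]
and $t_0a^{-3}\to0$. So these laws belong to $\cP(s,\alpha,2L)$ for large $N$. The derivative of $\theta$ along this path differs from $\E(\omega\zeta)$ by at most
\[
Ct_0\int\frac{|\nabla\zeta|^2}{|G|}\le Ct_0\sum_\lambda\lambda^{-3}\le Ct_0a^{-3}\to0 .
\]
Now (T3) gives the result, since $\log(1/a)=\log N/(2s+2)$.

(3) Suppose that $\partial_x^2g>0$ at the given point; the other sign is symmetric. Near that point, $\{G=0\}$ is the graph $x=x_0(z)$ of a $C^1$ function, and $G$ has the sign of $x-x_0(z)$. Let $f(z)\ge0$ be a smooth nonzero bump in this neighbourhood, with $f=1$ if there are no covariates. Put $a=N^{-1/(2s+1)}$ and
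\[
\zeta=-c_1a^s\,\varrho_{\tau a}*\Bigl(\varphi\Bigl(\frac{x-x_0(z)}a\Bigr)f(z)\Bigr).
\]
Before mollification, the derivative in $x$ vanishes for $|x-x_0(z)|<a$, and it has the sign of $G$ wherever it is nonzero. For small $\tau$, mollification preserves this sign. Therefore $|G+\partial_x\zeta|=|G|+|\partial_x\zeta|$.

Thus (A2) is preserved, and $\theta$ increases by $\int w|\partial_x\zeta|\ge ca^s$. For small $c_1$, we have $\|\zeta\|_{C^s}\le1$ and $\E\zeta^2\le1/N$. Apply (T1). \qed

\subsection*{Proof of Corollary \ref{rootN}}
The first statement is part of Theorem \ref{clt}. The lower bound $N^{-2d-o(1)}$ of Appendix \ref{appB} holds for every $\alpha$, and it covers $d<1/4$. If $n=1$, the lower bound $cN^{-s/(2s+1)}$ always applies. If $n\ge2$, the lower bound $cN^{-\gr}$ covers $s<2+D/4$.

It remains to treat $n\ge2$ and $\alpha\le2$. For large $L$, the class contains $\cP(s+1,2,2L')$, where $L'$ is large enough to admit $g=(x_1^2+x_2^2)/2$ with standard normal design and errors. Run the construction in the proof of Theorem \ref{local}(2) at this law, with smoothness $s+1$ and with $R=1$. It is supported in a fixed ball, so it applies for every $d>0$. It gives $I\asymp\E(\omega\zeta)\asymp\log N$. By (T3), $N\cR_N^2\ge c\log N$. \qed

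\end{document}
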